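# MINIMAX VARIANCE *M*-ESTIMATORS IN LARGE KOLMOGOROV NEIGHBOURHOODS OF A CONTINUOUS SYMMETRIC DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Wiens (1986) conjectured that, for $\varepsilon$ close enough to $\frac12$, the least informative distribution within Kolmogorov distance $\varepsilon$ of a symmetric $G$ always has the Sacks–Ylvisaker form: a squared cosine centre with exponential tails. We disprove the conjecture and determine how much of it survives. For every continuous symmetric $G$ and every $\delta\le\frac14$, the radii in $[\frac12-\delta,\frac12)$ at which the form fails have Lebesgue measure at most $\delta^2/3+O(\delta^3)$, uniformly in $G$. The constant $\frac13$ is best possible. When $G$ has a density $g$ which is positive and continuously differentiable on $(0,\infty)$, we give a necessary and sufficient condition for the conjecture. It holds if $\liminf_{x\to\infty}(1/g)'(x)>2$, and fails if $(1/g)'\le2$ at arbitrarily large points, as happens for a scale mixture of normals. For every continuous symmetric $G$, the least informative density is log-concave when $\varepsilon\ge\frac14$.

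*Key words and phrases.* Robust estimation, minimax variance, minimum Fisher information, Kolmogorov neighbourhood, Sacks–Ylvisaker solution.

**1. Introduction and summary.** Suppose that a location parameter $\theta$ is to be estimated from a sample from $F(x-\theta)$, where $F$ is known only to lie in
$$K_\varepsilon=\{F:\sup_x|F(x)-G(x)|\le\varepsilon\},\qquad 0<\varepsilon<\tfrac12 .$$
In the theory of Huber (1964), the *M*-estimator with score $\psi$ is judged by the supremum of its asymptotic variance $V(\psi,F)=\int\psi^2dF/(\int\psi'dF)^2$. Let $I(F)=\int(f'/f)^2f\,dx$ be the Fisher information, taken to be infinite unless $F$ has an absolutely continuous density $f$. If $F_0$ minimizes $I$ over $K_\varepsilon$, then $\psi_0=-f_0'/f_0$ is minimax over the members of $K_\varepsilon$ with finite information, and the minimax variance is $1/I(F_0)$ [Huber (1981), Chapter 4]. The problem is thus to find $F_0$.

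For normal $G$, Huber (1964) solved it when $\varepsilon\le0.0303$. Sacks and Ylvisaker (1972) showed that for larger $\varepsilon$ the density $f_0$ is a squared cosine on an interval $[-b,b]$ and is exponential outside it. Wiens (1986, Theorem 3) extended this "large $\varepsilon$" form to other $G$, for $\varepsilon$ beyond an unspecified $\varepsilon_1(G)$. He assumed that on $(0,\infty)$ the score $\xi=-g'/g$ satisfies

- (A.1) $\xi>0$ and $(x\xi)'>0$;
- (A.2) $(\xi/x)'\le0$;
- (A.3) $\xi$ has no local minimum beyond the root of $x\xi(x)=1$.

In his Section 2 he conjectured that the form is valid for all sufficiently large $\varepsilon$, whatever $G$ may be. Collins and Wiens (1985, 1989) treat contamination and Lévy neighbourhoods. Further solutions for Kolmogorov neighbourhoods appear in Wu and Chan (1997), which we cite from memory and have not been able to re-examine. We know of no earlier resolution of the conjecture.

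Throughout, $G$ is a continuous, symmetric probability distribution function. Smoothness is assumed only where stated.

In Section 2 we characterize $F_0$ for all such $G$ and all $\varepsilon$, removing the smoothness and interval hypotheses of Wiens' Theorem 1. It follows that $\psi_0$ is monotone whenever $\varepsilon\ge\frac14$, and that no smaller radius has this property for all $G$.

Section 3 contains the main results. Theorem 2 bounds the measure of the set of radii in $[\frac14,\frac12)$ at which the Sacks–Ylvisaker form fails. The bound does not depend on $G$ and is asymptotically sharp. In particular, for every $G$ the form is correct at more than 84% of these radii, and on a set having density one at $\frac12$.

The remaining results require a density which is positive and continuously differentiable on $(0,\infty)$. Theorem 3 gives an explicit range of validity. It implies that (A.2) and (A.3) are superfluous, and that under (A.1) the form holds for all $\varepsilon\ge0.3$. Theorem 4 gives a necessary and sufficient condition for the conjecture, and Examples 2 and 3 are counterexamples satisfying Wiens' standing assumptions.

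The main device is to solve the problem first among Laplace distributions, and then to convert each Laplace solution into an exact solution at a slightly larger radius.

**2. Necessary and sufficient conditions for arbitrary $G$.** For $x>0$ put
$$\eta=1-2\varepsilon,\qquad T(x)=2(1-G(x)),\qquad M_F(x)=F(x)-F(-x).$$
Every $F\in K_\varepsilon$ satisfies
$$\eta\le M_F+T\le2-\eta\quad\text{on }(0,\infty).\tag{2.1}$$
For continuous symmetric $F$, (2.1) is equivalent to $F\in K_\varepsilon$. Following Wiens, we write $J(\psi)=2\psi'-\psi^2$ and, for a continuous symmetric $F_0\in K_\varepsilon$,
$$B_L=\{x>0:M_{F_0}(x)+T(x)=\eta\},\qquad B_U=\{x>0:M_{F_0}(x)+T(x)=2-\eta\}.$$
On these sets $F_0=G-\varepsilon$ and $F_0=G+\varepsilon$, respectively. Both are compact subsets of $(0,\infty)$, because $M_{F_0}+T\to1$ at $0$ and at $\infty$.

In the next proof, the sufficiency argument is Huber's, and the passage to $\sqrt f$ follows Huber (1974, 1981). The multiplier comes from standard convex duality.

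THEOREM 1. *For $0<\varepsilon<\frac12$, the information has exactly one minimizer in $K_\varepsilon$. A distribution $F_0\in K_\varepsilon$ is this minimizer if and only if:*

1. *$F_0$ is symmetric and has a positive, continuously differentiable density, whose score $\psi_0$ is bounded and Lipschitz.*
2. *There are $\lambda>0$ and a finite signed measure $\nu$ on $(0,\infty)$, with $\nu^+$ carried by $B_L$ and $\nu^-$ carried by $B_U$, such that*
$$J(\psi_0)(x)=\nu([|x|,\infty))-\lambda^2\quad a.e.$$

*Moreover, $\psi_0(x)=\lambda$ for all large $x$.*

PROOF. Suppose that 1 and 2 hold, and let $F\in K_\varepsilon$ have $I(F)<\infty$. Integration by parts and Fubini's theorem give
$$I(F)=\int J(\psi_0)\,dF+\int\Big(\frac{f'}f+\psi_0\Big)^2dF=\int M_F\,d\nu-\lambda^2+\int\Big(\frac{f'}f+\psi_0\Big)^2dF .\tag{2.2}$$
By (2.1), $\int M_F\,d\nu\ge\int M_{F_0}\,d\nu$. Hence $I(F)\ge I(F_0)$. Equality forces $f'=-\psi_0f$ a.e., and so $F=F_0$. It remains to construct an $F_0$ with the stated properties.

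Let $\mathscr S$ be the convex set of symmetric distributions with finite information. For $F\in\mathscr S$, the function $H_F=M_F+T-1$ belongs to $C_0(0,\infty)$. On this space, with the supremum norm, define
$$\omega(h)=\inf\{I(F):F\in\mathscr S,\ \|H_F-h\|\le2\varepsilon\},\qquad I_0=\omega(0).$$
The function $\omega$ is nonnegative and convex. It is bounded above near $0$, since convolving $G$ with a normal law of small variance gives an $F\in\mathscr S$ with $\|H_F\|\le\varepsilon$. Such a function has a subgradient at $0$ [Ekeland and Temam (1976), Chapter I]. Thus there is a finite signed measure $\nu$ with $\omega(h)\ge I_0+\int h\,d\nu$ for all $h$. Taking $h=H_F-k$ and optimizing over $\|k\|\le2\varepsilon$, we obtain
$$I(F)-\int H_F\,d\nu\ge I_0+2\varepsilon\|\nu\|,\qquad F\in\mathscr S.\tag{2.3}$$

Choose $F_n\in\mathscr S\cap K_\varepsilon$ with $I(F_n)\to I_0$. Since $\|H_{F_n}\|\le2\varepsilon$, (2.3) shows that $-\int H_{F_n}d\nu\to2\varepsilon\|\nu\|$, and that $(F_n)$ is a minimizing sequence for the left side of (2.3).

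Put $W(x)=\nu([|x|,\infty))$, which is bounded and vanishes at infinity. Then $u_n=\sqrt{f_n}$ is a minimizing sequence for $4\int u'^2-\int Wu^2$ over the even $u\in H^1(\mathbb R)$ with $\int u^2=1$. Dilating a fixed $u$ shows that the infimum is nonpositive. Call it $-\lambda^2$, with $\lambda\ge0$. The form
$$Q(u)=4\int u'^2+\int(\lambda^2-W)u^2$$
is therefore nonnegative on even functions.

Along a subsequence, $u_n\to u\ge0$ weakly in $H^1$ and locally uniformly. We have $\int u^2\le1$ and $\int Wu_n^2\to\int Wu^2$. By lower semicontinuity,
$$0\le Q(u)\le-\lambda^2\Big(1-\int u^2\Big).$$
Thus $Q(u)=0$, so that $u$ minimizes $Q$, and
$$4u''=(\lambda^2-W)u,\qquad\lambda^2\Big(1-\int u^2\Big)=0.\tag{2.4}$$

Let $H(x)=\int_{-x}^xu^2+T(x)-1=\lim H_{F_n}(x)$. Then $|H|\le2\varepsilon$ and, by dominated convergence, $-\int H\,d\nu=2\varepsilon\|\nu\|$. Hence $\nu^+$ is carried by $\{H=-2\varepsilon\}$ and $\nu^-$ by $\{H=2\varepsilon\}$.

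Letting $x\to\infty$ in $H\ge-2\varepsilon$ gives $\int u^2\ge\eta>0$. A zero of $u$ would be a double zero of a nontrivial solution of (2.4), so $u>0$. Since $H\le T$, the measure $\nu^-$ has bounded support, and $W\ge0$ on a half-line. If $\lambda=0$, then $u$ is positive and concave there, which is incompatible with $u\in L^2$. Therefore $\lambda>0$ and $\int u^2=1$.

The distribution $F_0$ with density $u^2$ now lies in $K_\varepsilon$, and $J(\psi_0)=-4u''/u=W-\lambda^2$. Since $B_L\cup B_U$ is compact, $W=0$ for large $x$, and there $u$ is a multiple of $e^{-\lambda x/2}$. This proves 1, 2 and the last assertion. □

Allowing mass at $\pm\infty$ changes nothing, since it only replaces $-\lambda^2$ in (2.2) by the larger quantity $-\lambda^2F(\mathbb R)$.

LEMMA 1. *Let $\eta\le\frac12$, and let $F$ be symmetric with a positive density. If $M_F(c)+T(c)=\eta$ for some $c>0$, then $M_F+T<2-\eta$ on $(0,\infty)$.*

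PROOF. On $(0,c)$ we have $M_F<\eta$ and $T\le1$. On $[c,\infty)$ we have $M_F<1$ and $T\le\eta$. In both cases $M_F+T<1+\eta\le2-\eta$. □

COROLLARY 1. *If $\varepsilon\ge\frac14$, then $B_U=\emptyset$ and $f_0$ is log-concave. For each $\varepsilon<\frac14$ there is a $G$, with smooth positive density, for which $f_0$ is not even unimodal.*

PROOF. If $\nu^+=0$, then (2.4) makes $u$ convex on $\mathbb R$, which is impossible for a positive $u\in L^2$. Hence $B_L\ne\emptyset$. For $\varepsilon\ge\frac14$, Lemma 1 gives $B_U=\emptyset$, so that $\nu\ge0$. From $2\psi_0'=\psi_0^2+W-\lambda^2$ we get $d(2\psi_0'f_0)=-f_0\,d\nu$ on $(0,\infty)$. Since $\psi_0'$ eventually vanishes,
$$2\psi_0'(x)f_0(x)=\int_{[x,\infty)}f_0\,d\nu\ge0\quad\text{for a.e. }x>0 .$$

Now let $\varepsilon<\frac14$, and choose $G$ with $T(1-h)\ge1-h$ and $T(1+h)\le h$. By (2.1), $M_{F_0}(1-h)\le2\varepsilon+h$ and $M_{F_0}(1+h)\ge\eta-h$. As $2\varepsilon<\eta$, for small $h$ this prevents $M_{F_0}(x)/x$ from being nonincreasing, as it would be if $f_0$ were unimodal. □

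**3. The range of validity of the "large $\varepsilon$" solution.** From now on $0<\eta\le\frac12$. For $b>0$ and $0<t<\pi/2$, the Sacks–Ylvisaker distribution $S_{b,t}$ is the symmetric distribution with density
$$f(x)=\frac{t\cos^2(tx/b)}{b(t+\cot t)}\quad\text{on }[0,b],\qquad f(x)=f(b)e^{-\lambda(x-b)}\quad\text{on }[b,\infty),$$
where $\lambda=(2t/b)\tan t$. We call $b$ its *knot*. Its score $\psi$ equals $(2t/b)\tan(tx/b)$ on $[0,b]$ and $\lambda$ thereafter. Writing $M_{b,t}$ for $M_{S_{b,t}}$, we have
$$p(t):=M_{b,t}(b)=\frac{t+\sin t\cos t}{t+\cot t},\qquad y(t):=2bf(b)=\frac{2t\cos^2t}{t+\cot t},\qquad\lambda=\frac{2f(b)}{1-p(t)}.\tag{3.1}$$

Here $J(\psi)$ equals $(2t/b)^2$ on $(-b,b)$ and $-\lambda^2$ outside. The corresponding measure $\nu$ is thus a positive point mass at $b$. By Theorem 1 and Lemma 1, $F_0=S_{b,t}$ if and only if
$$M_{b,t}+T\ge\eta\ \text{ on }(0,\infty),\quad\text{with equality at }b.\tag{3.2}$$
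Call $\eta$ *regular* if (3.2) holds for some $(b,t)$. Let $E$ be the set of $\eta\in(0,\frac12]$ which are not regular. Wiens' conjecture asserts that $E$ is bounded away from $0$.

The analogue of $y$ for a Laplace distribution which gives mass $q$ to $[-b,b]$ is
$$L(q)=-(1-q)\log(1-q).$$
This function is increasing on $[0,\frac12]$. Our first task is to compare the two families.

LEMMA 2. *The function $p$ increases from $0$ to $1$ on $(0,\pi/2)$. The function $y$ is increasing on $(0,\pi/6]$, and $y(\pi/6)>L(\frac12)$. Define $P$ by $P(0)=0$ and $P(y(t))=p(t)$ for $t\le\pi/6$, and put*
$$R(q)=P(L(q)),\qquad0\le q\le\tfrac12 .$$
*Then $R(q)<q$, $0<R'<1$ and $R''<0$ on $(0,\frac12]$. Also*
$$P(y)=y+\tfrac13y^2+O(y^3),\qquad R(q)=q-\tfrac16q^2+O(q^3),\qquad R(\tfrac12)>0.42 .$$

PROOF. Put $k=\tan t$, $w=tk$, $r=t/k$, $\rho=r/(1+w)$ and $z=w+r=2t/\sin2t$. Then
$$1-p=\frac{\cos^2t}{1+w},\qquad y=2w(1-p),\qquad w'=k(1+z),\qquad r'=\frac{1-z}k .$$
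It follows that $p'=(1-p)k(3+\rho)>0$, and we may write $y=Y(p)$. Differentiation gives
$$Y'=2-\frac{4(1+w)}{3+\rho},\qquad-(1-p)Y''=\frac{4\{(1+z)(3+2\rho)+(z-1)/k^2\}}{(3+\rho)^3}.\tag{3.3}$$
Near $t=0$, both $p$ and $y$ are even analytic functions, and $p\sim2t^2$. So $Y$ is analytic at $0$, and (3.3) gives $Y'(0)=1$ and $Y''(0)=-\frac23$. The two expansions follow.

On $(0,\pi/6]$, $z$ increases and $\rho$ decreases, so that $z<1.21$ and $0.69<\rho<1$. Also $z-1=r(1+k^2)-1\le k^2$. The last expression in (3.3) is therefore less than $48.2/3.69^3<1$. In other words,
$$Y''(p)>-1/(1-p)=L''(p),\qquad0<p\le p(\pi/6)=0.424\ldots.$$
Since $Y$ and $L$ agree to first order at $0$, we have $Y'>L'>0$ and $Y>L$ on this range. Direct evaluation gives $y(\pi/6)=0.348\ldots>L(\frac12)=0.3465\ldots$, so $R$ is well defined.

From $L(q)=Y(R)>L(R)$ we get $R<q$. Hence $0<L'(q)<L'(R)<Y'(R)$, and $R'=L'(q)/Y'(R)$ lies in $(0,1)$. Differentiating $Y(R)=L$ twice,
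$$Y'(R)R''=-\frac1{1-q}-Y''(R)R'^2<-\frac1{1-q}+\frac1{1-R}<0 .$$
Finally, $y(0.521)<0.3464<L(\frac12)$ and $p(0.521)>0.42$. □

LEMMA 3. (i) *The regular values form a relatively closed subset of $(0,\frac12]$, on which $(b,t)$ is a continuous function of $\eta$.*

(ii) *Suppose that $G$ has a positive, continuously differentiable density near the knot $b$ of a regular value. Then $2bg(b)=y(t)$ and $\xi(b)\ge\lambda>2g(b)$.*

PROOF. (i) Let $\eta_n\to\eta>0$ be regular, with parameters $(b_n,t_n)$. Since $T(b_n)+p(t_n)\le\frac12$, the $b_n$ stay away from $0$ and the $t_n$ from $\pi/2$. Fix $x$ with $T(x)\le\eta/4$. For large $n$, (3.2) gives
$$\frac\eta2\le M_{b_n,t_n}(x)\le\frac{2x}{b_n}\cdot\frac{t_n}{t_n+\cot t_n}.$$
So the $b_n$ are bounded and the $t_n$ stay away from $0$. Any limit point satisfies (3.2) at $\eta$, and there is only one limit point because $F_0$ is unique.

(ii) The function $M_{b,t}+T$ has derivative $2(f-g)$ and a minimum at $b$. Thus $f(b)=g(b)$ and $f'(b)\ge g'(b)$. Now apply (3.1). □

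For $\mu>0$ let
$$D_\mu(x)=T(x)+1-e^{-\mu x}.$$
This is $M_F+T$ for the Laplace distribution with density $\ell(x)=\frac12\mu e^{-\mu|x|}$. Say that $(\mu,b)$ is a *supporting pair at level $\eta$* if $D_\mu\ge\eta$ on $(0,\infty)$, with equality at $b$. In that case $1-e^{-\mu b}\le\frac12$, so that $\mu b\le\log2<1$. We shall repeatedly use the fact that $\mu e^{-\mu x}$ is increasing in $\mu$ for $\mu\le1/x$.

LEMMA 4. *Every level $\eta\in(0,\frac12]$ has a supporting pair, and $\mu$ is a strictly increasing function of $\eta$. If $(\mu,b)$ is any supporting pair at level $\eta$, then*
$$\eta^*=T(b)+R(\eta-T(b))$$
*is regular, with knot $b$, and $R(\eta)\le\eta^*\le\eta$.*

PROOF. The function $-x^{-1}\log(1-\eta+T(x))$ is continuous, negative near $0$, positive for large $x$, and tends to $0$ at infinity. The supporting pairs consist exactly of its maximum value $\mu$ and a point $b$ at which that value is attained. The function is strictly increasing in $\eta$, and the first assertion follows.

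Put $q=\eta-T(b)=1-e^{-\mu b}$, and choose $t\le\pi/6$ with $p(t)=R(q)$. Then $y(t)=L(q)=2b\ell(b)$, so the density $f$ of $S_{b,t}$ agrees with $\ell$ at $b$. By (3.1) and Lemma 2,
$$\lambda=\frac{2\ell(b)}{1-R(q)}<\frac{2\ell(b)}{1-q}=\mu .$$
Since $\psi\le\lambda$, the ratio $f/\ell$ is increasing on $(0,\infty)$. Thus $f\le\ell$ on $(0,b)$ and $f\ge\ell$ on $(b,\infty)$. Consequently $M_{b,t}(x)-(1-e^{-\mu x})$ is minimized at $b$.

The same is true of $D_\mu$, and hence of the sum of these two functions, which is $M_{b,t}+T$. Its minimum value is $R(q)+T(b)=\eta^*$, so (3.2) holds at $\eta^*$. The bounds on $\eta^*$ follow from $0<R'<1$. □

We can now bound the exceptional set, writing $|\cdot|$ for Lebesgue measure. The idea of sliding a family of curves against a graph, and measuring the parameters so obtained, is familiar from the Alexandrov–Bakelman–Pucci estimate for elliptic equations.

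THEOREM 2. *For every continuous symmetric $G$ and every $\eta\in(0,\frac12]$,*
$$|E\cap(0,\eta]|\le\eta-R(\eta)=\tfrac16\eta^2+O(\eta^3).\tag{3.4}$$
*The constant $\frac16$ is best possible. There is a symmetric $G$ with a positive $C^\infty$ density, strictly decreasing on $(0,\infty)$, for which*
$$\limsup_{\eta\to0}\eta^{-2}|E\cap(0,\eta]|=\tfrac16 .$$

PROOF. For each $s\in(0,\eta]$, choose a supporting pair $(\mu_s,b_s)$ at level $s$. Put $\tau_s=T(b_s)$ and $\chi(s)=\tau_s+R(s-\tau_s)$. By Lemma 4, $\chi(s)$ is a regular value in $(0,\eta]$.

Let $s<s'$, so that $\mu_s<\mu_{s'}$. By the definition of a supporting pair, the function
$$\Delta(x)=D_{\mu_{s'}}(x)-D_{\mu_s}(x)=e^{-\mu_sx}-e^{-\mu_{s'}x}$$
satisfies $\Delta(b_{s'})\le s'-s\le\Delta(b_s)$. It is strictly increasing on $[0,1/\mu_{s'}]$, an interval containing $b_{s'}$. Hence $b_s<b_{s'}$ is impossible, and $\tau_s\le\tau_{s'}$. Using first $R'\le1$ and then the concavity of $R$, we get
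$$\chi(s')-\chi(s)\ge R(s'-\tau_s)-R(s-\tau_s)\ge R(s')-R(s)>0 .$$

Thus $\chi(s)\mapsto R(s)$ is a well defined map, with Lipschitz constant $1$, from a set of regular values in $(0,\eta]$ onto $(0,R(\eta)]$. Such a map does not increase outer measure. Since $E$ is measurable by Lemma 3, this proves (3.4).

For the second assertion, let $\eta_k=10^{-3^k}$ and $\alpha_1=1$. For $k\ge1$ define
$$a_k=\alpha_k/\eta_k^3,\qquad\beta_k=a_k(e^{\eta_k}-1),\qquad\alpha_{k+1}=\beta_k+1 .$$
Put $2g(x)=1/(a_k+x)$ on $[\alpha_k,\beta_k]$. Since $g(\alpha_{k+1})<g(\beta_k)$, these pieces can be joined so that $g$ is smooth and strictly decreasing on $[1,\infty)$. The integral of $2g$ over $[\alpha_k,\beta_k]$ is $\eta_k-\log(1+\eta_k^3)$. Its integral over the following gap is at most $1/a_k\le\eta_k^3$. Extend $g$ to be even, smooth and strictly decreasing on $(0,\infty)$, placing the remaining mass on $[-1,1]$. As $\eta_{k+1}=\eta_k^3$, we have
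$$T(\alpha_k)=\eta_k+O(\eta_k^3),\qquad T(\beta_k)=O(\eta_k^3).$$

Let $\eta\le\eta_k$ be regular, with knot $b$. On $[\alpha_k,\beta_k]$ we have $\xi=2g$, so by Lemma 3(ii) the knot lies outside this interval. If $b<\alpha_k$, then $\eta>T(\alpha_k)=\eta_k+O(\eta_k^3)$. If $b>\beta_k$, the monotonicity of $g$ gives
$$2bg(b)\le2\beta_kg(\beta_k)+T(\beta_k)=1-e^{-\eta_k}+O(\eta_k^3).$$
In this case $p(t)\le\eta_k$ ensures $t\le\pi/6$, and Lemmas 2 and 3 yield
$$\eta=T(b)+P(2bg(b))\le\eta_k-\tfrac16\eta_k^2+O(\eta_k^3).$$
So $E\cap(0,\eta_k]$ contains an interval of length $\frac16\eta_k^2+O(\eta_k^3)$. □

In terms of the radius, the exceptional $\varepsilon\in[\frac12-\delta,\frac12)$ have measure at most $\delta-\frac12R(2\delta)=\delta^2/3+O(\delta^3)$. At $\delta=\frac14$ their proportion is at most $1-2R(\frac12)<0.16$.

We next ask when there are no exceptions near $\varepsilon=\frac12$. *In Theorems 3 and 4 and their corollaries, $G$ has a density $g$ which is positive and continuously differentiable on $(0,\infty)$.* Wiens' standing assumptions imply this.

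On the open set where $2xg(x)<L(\frac12)=\frac12\log2$, define $\Lambda(x)$ and $\mu(x)$ by
$$\Lambda(x)=\frac{2g(x)}{1-P(2xg(x))};\qquad\mu(x)e^{-x\mu(x)}=2g(x),\quad0<x\mu(x)<\log2 .$$
They are the exponential decay rates of two densities passing through $(x,g(x))$: the Sacks–Ylvisaker density with knot $x$, and a Laplace density. With $y=2xg(x)$, Lemma 2 gives
$$\frac{\Lambda}{2g}=1+y+\tfrac43y^2+O(y^3),\qquad\frac{\mu}{2g}=1+y+\tfrac32y^2+O(y^3).\tag{3.5}$$

THEOREM 3. *Let $0<\eta_0\le\frac12$. Put $N(x)=T(x)+1-e^{-x\mu(x)}$ and*
$$U=\{x>0:2xg(x)<L(\tfrac12),\ N(x)<\eta_0\}.$$
*If $\xi\ge\mu$ on $U$, then every $\eta<R(\eta_0)$ is regular.*

PROOF. Differentiating the equation which defines $\mu$, we find
$$(1/\mu-x)\mu'=\mu-\xi,\qquad N'=x\mu'e^{-x\mu}.$$
Thus $\mu'\le0$ and $N'\le0$ on the open set $U$.

Fix $\eta_1<\eta_0$ and a supporting pair $(\mu_1,b_1)$ at that level. From $D_{\mu_1}'(b_1)=0$ we get $\mu(b_1)=\mu_1$ and $N(b_1)=\eta_1$, so $b_1\in U$. As $x$ increases from $b_1$ within $U$, we have $N(x)\le\eta_1$, and therefore
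$$2xg(x)=L(1-e^{-x\mu(x)})\le L(\eta_1)<L(\tfrac12).$$
The boundary of $U$ is never reached. Hence $[b_1,\infty)\subset U$, and $\mu$ is nonincreasing there.

Let $b\ge b_1$ and $m=\mu(b)\le\mu_1$. We claim that $D_m$ is minimized at $b$. For $x\ge b_1$,
$$D_m'(x)=me^{-mx}-\mu(x)e^{-x\mu(x)}.$$
This is nonpositive on $[b_1,b]$, where $m\le\mu(x)<1/x$. It is nonnegative on $[b,1/m]$, where $\mu(x)\le m\le1/x$. For $x>1/m$ we have $D_m(x)>1-e^{-1}>N(b)=D_m(b)$. Finally, $D_m-D_{\mu_1}$ is nonincreasing on $(0,b_1]$, and $D_{\mu_1}$ is minimized at $b_1$. So on that interval $D_m\ge D_m(b_1)\ge D_m(b)$, which proves the claim.

Thus $(m,b)$ is a supporting pair at level $N(b)$. By Lemma 4, $T(b)+P(2bg(b))$ is regular for every $b\ge b_1$. This quantity is continuous in $b$ and is at least $R(\eta_1)$ at $b_1$. Its lower limit at infinity is $0$, because $g$ is integrable. It therefore takes every value in $(0,R(\eta_1)]$. Now let $\eta_1\uparrow\eta_0$. □

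COROLLARY 2. *If $x\xi(x)$ is nondecreasing on $(0,\infty)$, and in particular under* (A.1) *alone, then $F_0$ has the Sacks–Ylvisaker form for every $\varepsilon\in[0.3,\frac12)$.*

PROOF. Take $\eta_0=0.48$. By concavity, $R(\eta_0)\ge0.96R(\frac12)>0.4$, so it suffices to verify the hypothesis of Theorem 3.

Suppose that $x\in U$ and $x\xi(x)<s:=x\mu(x)$. Then $g(z)\le g(x)(x/z)^s$ for $0<z\le x$, whence
$$1-T(x)\le\frac{2xg(x)}{1-s}=\frac{se^{-s}}{1-s}.$$
On the other hand, $N(x)<0.48$ implies both $s<-\log0.52$ and $1-T(x)>1.52-e^{-s}$. It follows that $e^{-s}/(1-s)>1.52$. But this function is increasing in $s$, and equals $1.502\ldots$ at $s=-\log0.52$, a contradiction. □

THEOREM 4. *The following statements are equivalent.*

(a) *$F_0$ has the Sacks–Ylvisaker form for all $\varepsilon$ sufficiently close to $\frac12$.*

(b) *For all sufficiently large $b$, we have $2bg(b)<L(\frac12)$ and*
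$$G(b+h)-G(b)\le g(b)\,\frac{1-e^{-\Lambda(b)h}}{\Lambda(b)}\quad\text{for every }h>0.\tag{3.6}$$

*For these to hold it is necessary that $xg(x)\to0$ and $\xi(x)\ge\Lambda(x)$ for all large $x$. It is sufficient that $xg(x)\to0$ and $\xi(x)\ge\mu(x)$ for all large $x$.*

PROOF. Assume (a). By Lemma 3, the knot $b(\eta)$ is continuous on some interval $(0,\eta_0]$. It tends to infinity as $\eta\to0$, because $0<T(b(\eta))<\eta$. So every large $b$ is the knot of some regular value, and this value tends to $0$ as $b\to\infty$. The corresponding $p(t)$ also tends to $0$. Lemma 3(ii) and (3.1) then give $2bg(b)=y(t)\to0$ and, for large $b$, $\lambda=\Lambda(b)$. Inequality (3.2) at $b+h$ is now (3.6), which proves (b).

Assume (b). Expanding (3.6) to second order in $h$ gives $\xi(b)\ge\Lambda(b)>0$. Hence $g$ is eventually decreasing, and $xg(x)\to0$. This proves the necessary condition.

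Choose $x_0$ so that (b) holds for $b\ge x_0$. Take it so large that the values $2xg(x)$, $x\ge x_0$, lie in an interval $[0,y_0]$ on which $y(1-P(y))$ is increasing. For $b>x_0$, choose $t\le\pi/6$ with $y(t)=2bg(b)$, and put $\eta_b=T(b)+p(t)$. The density $f$ of $S_{b,t}$ satisfies $f(b)=g(b)$, and $\lambda=\Lambda(b)$. By (3.6), $M_{b,t}+T\ge\eta_b$ on $[b,\infty)$, with equality at $b$.

For $x_0\le x\le b$ we have $g(x)\ge g(b)$. Together with the choice of $y_0$ and the convexity of the tangent, this gives
$$\xi(x)\ge\Lambda(x)\ge\frac{2g(b)}{1-P(2xg(b))}\ge\frac xb\,\Lambda(b)\ge\psi(x).$$
So $g/f$ is nonincreasing on $[x_0,b]$, and $g\ge f$ there. Hence $M_{b,t}+T\ge\eta_b$ on $[x_0,b]$. The same inequality holds on $(0,x_0]$ as soon as $\eta_b\le T(x_0)$. Thus $\eta_b$ is regular for all large $b$. Since $\eta_b$ is positive, continuous in $b$ and tends to $0$, (a) follows.

The sufficient condition comes from Theorem 3. Indeed $U\subset\{x:T(x)<\eta_0\}$, and this set lies arbitrarily far out when $\eta_0$ is small. □

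By (3.5), the two pointwise conditions in Theorem 4 differ only by a relative amount of order $(xg(x))^2$. Their common leading term gives a simple test.

COROLLARY 3. *Wiens' conjecture is true for $G$ if $\liminf_{x\to\infty}(1/g)'(x)>2$. It is false for $G$ if $(1/g)'(x)\le2$ for arbitrarily large $x$.*

PROOF. We have $(1/g)'=\xi/g$. In the first case $g$ is eventually decreasing, so $xg(x)\to0$ and $\mu/g\to2$ by (3.5). Hence $\xi\ge\mu$ eventually. In the second case the necessary condition fails, because $\Lambda>2g$. □

EXAMPLE 1. If $\liminf_{x\to\infty}x\xi(x)>0$, then $xg(x)\to0$ and $(1/g)'\to\infty$. The conjecture then holds, however much $\xi$ oscillates. This covers every symmetric finite mixture of normal and Student densities, multimodal or not, since the score of a mixture is a weighted average of the scores of its components.

EXAMPLE 2. Let $g(x)\propto\exp(-\frac12x^2-x\sin x-\cos x)$. This density is analytic and strictly unimodal, and $-\log g(x)\sim\frac12x^2$. Its score $\xi(x)=x(1+\cos x)$ vanishes at every odd multiple of $\pi$. By Corollary 3, the conjecture is false for it.

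EXAMPLE 3. Failure does not require zeros of the score. Let $\varphi$ be the standard normal density, and put
$$g(x)=\sum_{k\ge1}2^{-k}\sigma_k^{-1}\varphi(x/\sigma_k),\qquad\sigma_k=2^{k^2}.$$
Then $\xi>0$ on $(0,\infty)$. At $x_k=k\sigma_{k-1}$, $k\ge2$, we have $g(x_k)\ge2^{-k}\varphi(1)/\sigma_k$. Separating the components with index at least $k$ from the others, and using that $s^3\varphi(s)$ decreases for $s\ge2$, we obtain
$$-g'(x_k)\le2^{1-k}x_k\sigma_k^{-3}+k^3\varphi(k)x_k^{-2}.$$
Hence $(1/g)'(x_k)=O(k2^{-k}+k2^{6k}\varphi(k))\to0$. The conjecture is false for this scale mixture of normals.

REMARKS. 1. Even at an exceptional radius, some Sacks–Ylvisaker score is nearly minimax. Let $(\mu,b)$ be a supporting pair at level $\eta$, and let $q=1-e^{-\mu b}$. By Lemma 1, the corresponding Laplace distribution lies in $K_\varepsilon$, so that $I(F_0)\le\mu^2$.

Let $\psi$ be the score of $S_{b,t}$, where $p(t)=q$. Every $F\in K_\varepsilon$ with finite information has $M_F(b)\ge q$. Therefore
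$$\frac1{V(\psi,F)}\ge\int J(\psi)\,dF\ge I(S_{b,t})=\frac{4t^3}{b^2(t+\cot t)}.$$
The maximum variance of $\psi$ thus exceeds the minimax variance by a factor of at most
$$\frac{(t+\cot t)\log^2(1-q)}{4t^3}=1+\tfrac13q+O(q^2)\le1+\tfrac13\eta+O(\eta^2),$$
uniformly over continuous symmetric $G$.

2. Consider the Lévy neighbourhoods $\{F:G(x-d)-\varepsilon\le F(x)\le G(x+d)+\varepsilon\text{ for all }x\}$ of Collins and Wiens (1989), with $d\ge0$ fixed. Let $G_d$ be the symmetric distribution equal to $\max(\frac12,G(x-d))$ for $x\ge0$. For $\varepsilon\ge\frac14$, the minimizer $F_0$ over the Kolmogorov neighbourhood of $G_d$ belongs to the Lévy neighbourhood, and has $\nu\ge0$. Every $F$ in the Lévy neighbourhood satisfies $M_F\ge M_{F_0}$ on $B_L$. By (2.2), $F_0$ is least informative there too. The log-concavity in Corollary 1 and the bound (3.4) therefore carry over to these neighbourhoods.

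3. The sharpness in Theorem 2 is asymptotic. We do not claim that (3.4) is attained at a fixed $\eta$, or that the value $0.3$ in Corollary 2 is the least possible.
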